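# Sharp measurement thresholds for causal generation of correlated quantum sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many measurements does it take for causality to constrain a quantum process? Elliott showed that a stationary, memoryful quantum sequence with a finite-dimensional, primitive causal model must be pure. Causality is there imposed for every sharp collective measurement of the past. We impose it only for single-site measurements, chosen freely at each timestep from a fixed set of bases, and determine exactly which sets still force purity. The same sets are those for which every memoryful sequence has infinite Markov order. For any other set we construct a memoryful sequence with positive entropy rate and Markov order one, whose model is causal for that set. For qubits, six suitable bases suffice and five never do. For outputs of dimension $d$, the least number is at least $3d$ when $d\geq90$, and equals $(3+o(1))d$. Finally, causality in every fixed qubit basis does not force purity if the basis cannot change between timesteps.

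## I. Introduction

A causal model should hold no information about the future beyond what the past supplies. This principle underlies computational mechanics [2]. A quantum past can be read in many incompatible ways. For how many of them must the principle hold before it dictates the form of the model?

Elliott [1] recently extended computational mechanics to *quantum space series*, sequences of quantum outputs that never return to their generator. A model is causal if its discarded junk is uncorrelated with the future after any sharp measurement of a past block. Within the finite-dimensional, primitive class, this leaves only independent sequences and pure matrix product states. The hypothesis is strong, as it involves a continuum of entangled measurements on arbitrarily many outputs. Ref. [1] proposes restricted observers as a direction for further work.

The closest earlier results concern Markov order. Taranto *et al.* showed that no non-Markovian process has finite order for all instruments [3], although it can have finite order for one informationally complete instrument sequence [4]. Wang studies stationary processes of the latter kind [5]. Berk, Thompson and Gu develop a different notion of causality, based on a purification of the memory [6]. To our knowledge, the sets of bases that enforce either purity or infinite Markov order have not been characterised.

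We show that one algebraic condition on a single output decides both questions. When it holds, causality for the permitted product measurements implies causality for all collective ones. When it fails, there is an explicit counterexample to the conclusions of Ref. [1]. The least number of bases satisfying the condition is six for a qubit, and asymptotically $3d$ in dimension $d$, about three times the number needed for state tomography.

Sec. II recalls the framework, and Sec. III contains the results. Examples follow in Sec. IV and a discussion in Sec. V. The two longer proofs are in the Appendices.

## II. Framework

We follow Ref. [1]. A quantum space series is a stationary state of a chain of outputs $\mathbb C^d$, with $d\ge2$ and $L$-site marginals $\rho_{0:L}$. It is *memoryful* if $\rho_{0:L}\neq\rho_0^{\otimes L}$ for some $L$. Its entropy rate is $h_q=\lim_L S(\rho_{0:L})/L$.

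A model generates the series by repeating an isometry from a memory to memory, output and junk. Throughout, models are finite-dimensional and *primitive*: the memory converges from every initial state to one full-rank state $\sigma_\pi$. Starting from $\sigma_\pi$, write $\mathsf P$ for the first $n$ outputs, $\mathsf E$ for the junk emitted with them, and $\mathsf F$ for the next $L$ outputs. The model is *causal* if
$$\rho_{\mathsf{EF}|x}=\rho_{\mathsf E|x}\otimes\rho_{\mathsf F|x}\tag{1}$$
for all $n,L$ and every possible outcome $x$ of every rank-one projective measurement on $\mathsf P$.

Theorem 1 and Proposition 5 of Ref. [1] state that a memoryful series with a causal model has a memory-minimal model without junk. The series is then a pure matrix product state, and $h_q=0$.

## III. Restricted Causality

### A. Formalism

A *repertoire* $\mathcal B$ is a non-empty set of orthonormal bases of $\mathbb C^d$. We write $x\in\mathcal B$ if the vector $x$ belongs to one of them.

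**Definition 1.** A model is *$\mathcal B$-causal* if Eq. (1) holds for all $n,L$ and all outcomes $x_1\otimes\dots\otimes x_n$ of non-zero probability with each $x_i\in\mathcal B$.

**Definition 2** (cf. Ref. [3]). The *$\mathcal B$-Markov order* of a series is the least $R$ such that every possible outcome string $x_1,\dots,x_R\in\mathcal B$ on $R$ consecutive outputs leaves all finite blocks before and after them in a product state.

For Hermitian $a$, put $a(x)=\langle x|a|x\rangle$. We identify $a$ with this polynomial in the real and imaginary parts of $x$. Products such as $pq$ below are products of polynomials, not of operators.

**Definition 3.** A *witness* for $\mathcal B$ is a quadruple of Hermitian operators $(p,q,b,c)$ such that $p\geq0$, the supports of $q,b,c$ lie in that of $p$, neither $b$ nor $c$ is a multiple of $p$, and
$$p(x)q(x)=b(x)c(x)\qquad\forall x\in\mathcal B.\tag{2}$$
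The repertoire is *rigid* if it has no witness.

A witness remains one under $(b,q)\to(b-\beta p,\,q-\beta c)$ for real $\beta$, and likewise with $b$ and $c$ exchanged. We may also rescale $p,b,c$ by any positive numbers and adjust $q$ accordingly.

A rigid repertoire is informationally complete. Indeed, if a Hermitian $z\ne0$ vanishes on $\mathcal B$, then $(\mathbb 1,0,z,z)$ is a witness.

**Lemma 1.** If Hermitian forms satisfy $a_1a_2=a_3a_4\neq0$ as polynomials, then, possibly after exchanging $a_3$ and $a_4$, we have $a_3=\lambda a_1$ and $a_2=\lambda a_4$ for a real $\lambda\neq0$. In particular, $pq-bc$ is a non-zero polynomial for every witness.

*Proof.* As a real quadratic form, a Hermitian form has even numbers of positive and of negative eigenvalues. A product of two real linear forms has at most one of each. Non-zero Hermitian forms are therefore irreducible over $\mathbb R$, and unique factorisation applies. ∎

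### B. Rigidity

**Theorem 1.** The following are equivalent for a repertoire $\mathcal B$.

(a) $\mathcal B$ is rigid.

(b) Every $\mathcal B$-causal model of a memoryful series is causal.

(c) Every memoryful series with a $\mathcal B$-causal model is a pure matrix product state, with $h_q=0$.

(d) Every memoryful series has infinite $\mathcal B$-Markov order.

The proof is in Appendix A. Rigidity forces each measured output to be correlated with the junk or with the future, but not both. Stationarity then assigns every output to the future. For a rigid repertoire, all the memory costs found in Ref. [1] are thus unchanged. The converse implications come from the following construction.

**Proposition 1.** If $\mathcal B$ is not rigid, there is a separable memoryful series with $h_q>0$ and $\mathcal B$-Markov order one. It has a $\mathcal B$-causal model with memory dimension at most $4d$.

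*Proof.* Normalise a witness so that $\operatorname{Tr}p=1$ and $\operatorname{Tr}b=\operatorname{Tr}c=0$. Replace $(q,b,c)$ by $(\epsilon^2q,\epsilon b,\epsilon c)$, with $\epsilon>0$ so small that the operators
$$W_{st}=\tfrac12(p+sb+tc+st\,q),\qquad s,t=\pm1,$$
are positive with the same support as $p$. Their traces form a symmetric stochastic matrix with positive entries. Define
$$\rho_{0:n}=\frac12\sum_{s_0,\dots,s_n}W_{s_0s_1}\otimes\dots\otimes W_{s_{n-1}s_n}.\tag{3}$$
Then $\rho_0=p$ and $\rho_{0:2}=p\otimes p+c\otimes b$, so the series is memoryful. The rank of $p$ is at least two, as its support carries the non-zero traceless operator $b$. Concavity of entropy gives $h_q\geq\min_{s,t}S(W_{st}/\operatorname{Tr}W_{st})>0$.

The non-negative $2\times2$ matrix $[W_{st}(x)]$ has determinant $p(x)q(x)-b(x)c(x)$. Hence it factorises:
$$W_{st}(x)=f_x(s)\,g_x(t)\qquad\forall x\in\mathcal B.\tag{4}$$
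Conditioning any one output of Eq. (3) on $x$ therefore splits the sum into a product, and the Markov order is one.

The memory of the model consists of a qubit $\mathsf H$ and a buffer $\mathsf K=\mathbb C^2\otimes\mathbb C^d$. Let $|w_{st}\rangle$ be an unnormalised purification of $W_{st}$ on the output $\mathsf X$ and the second factor of $\mathsf K$. With $\mathsf J$ the junk, define the isometry
$$V|s\rangle_{\mathsf H}|j\rangle_{\mathsf K}=\sum_t|t\rangle_{\mathsf H}\,\big(|s\rangle|w_{st}\rangle\big)_{\mathsf{KX}}\,|j\rangle_{\mathsf J}.$$
Each step writes a record into the buffer and discards the previous record.

The new memory state depends only on the old state of $\mathsf H$. The new state of $\mathsf H$ depends only on its old diagonal, and this diagonal follows the Markov chain $\operatorname{Tr}W_{st}$. The memory therefore converges to a unique state $\sigma_\pi$. Restricting to the support of $\sigma_\pi$, which is invariant, gives a primitive model of Eq. (3).

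The records of steps $n$ and $n+1$ are not in $\mathsf E$. Tracing them out dephases $s_{n-1}$ and $s_n$, so
$$\rho_{\mathsf{PEF}}=\sum_{s,t}\omega_s\otimes W_{st}\otimes\phi_t.\tag{5}$$
Here $\omega_s$ acts on $\mathsf E$ and the first $n-1$ outputs, and $\phi_t$ acts on $\mathsf F$. Eq. (4), applied to the last output of $\mathsf P$, now gives Eq. (1). ∎

### C. The Number of Bases

Let $k(d)$ be the least number of bases in a rigid repertoire on $\mathbb C^d$.

**Theorem 2.** A qubit repertoire is rigid if and only if no non-zero quadratic form on $\mathbb R^3$ vanishes on all its Bloch axes. Consequently, $k(2)=6$.

*Proof.* Suppose such a form $Q$ exists, with eigenvalues $\lambda_1\geq\lambda_2\geq\lambda_3$. It has a zero on the unit sphere, so $\lambda_1>\lambda_3$. In its eigenbasis,
$$Q(\mathbf n)-\lambda_2|\mathbf n|^2=(\lambda_1-\lambda_2)n_1^2-(\lambda_2-\lambda_3)n_3^2=(\mathbf u\cdot\mathbf n)(\mathbf v\cdot\mathbf n)$$
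for some non-zero $\mathbf u,\mathbf v$. Thus $(\mathbb 1,-\lambda_2\mathbb 1,\mathbf u\cdot\boldsymbol\sigma,\mathbf v\cdot\boldsymbol\sigma)$ is a witness, where $\boldsymbol\sigma=(X,Y,Z)$.

Conversely, take a witness. On the Bloch sphere, $pq-bc=Q+\ell$ with $Q$ a quadratic form and $\ell$ a linear form, since constants can be multiplied by $|\mathbf n|^2$. Each basis gives two antipodal zeros, so $Q$ and $\ell$ both vanish on every axis. By Lemma 1, one of the quadratic forms $Q$ and $\ell^2$ is non-zero.

Quadratic forms on $\mathbb R^3$ make up a six-dimensional space, so any five axes are zeros of a non-zero form. The axes of $X$, $Y$, $Z$, $X+Y$, $Y+Z$, $Z+X$ determine all six coefficients. ∎

**Theorem 3.** For all $d\geq2$, $2d+1\leq k(d)\leq4d+4$. For $d\geq90$, $k(d)\geq3d$. Moreover,
$$\lim_{d\to\infty}k(d)/d=3.$$

In particular, a complete set of $d+1$ mutually unbiased bases is never rigid. The bound $3d$ uses a construction of Hopf [9]. Non-immersion theorems have previously given lower bounds for pure-state tomography [7,8].

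*Proof of the lower bounds.* The projectors of $d$ bases span at most $1+d(d-1)<d^2$ dimensions, so some non-zero traceless form vanishes on them. Given at most $2d$ bases, choose such a form $b$ for half of them and $c$ for the rest. Then $(\mathbb 1,0,b,c)$ is a witness.

Now let $k$ bases be rigid. By informational completeness, the vectors $(q(x))_{x\in\mathcal B}$ form a $d^2$-dimensional subspace of $\mathbb R^{kd}$. The quotient is $\mathbb R^r$, with $r=kd-d^2$. For traceless $b,c$, let $\mu(b,c)$ be the class of $(b(x)c(x))_{x\in\mathcal B}$ in this quotient. The map $\mu$ is symmetric and bilinear, and rigidity gives $\mu(b,c)\neq0$ for $b,c\neq0$.

Put $n=d^2-2$. The map $[b]\mapsto\mu(b,b)/|\mu(b,b)|$ immerses $\mathbb{RP}^n$ in $\mathbb R^r$. Indeed, if its derivative along $c$ vanishes, then $\mu(b,c-\lambda b)=0$ for some $\lambda$, so $c=\lambda b$.

Davis [10] proved that $\mathbb{RP}^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$, where $\alpha(j)$ counts the ones in the binary expansion of $j$. Let $d\ge90$, $l=\lceil\log_2n\rceil$ and $j=\lfloor n/2\rfloor-l$. Then $\alpha(j)\leq l$, so this projective space lies in $\mathbb{RP}^n$. Hence
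$$r>4j-2l\geq2d^2-12-12\log_2d\geq2d^2-d.$$
This gives $k>3d-1$. ∎

The upper bounds are proved in Appendix B. Counting the parameters of the four operators in a witness gives $4d+4$. The improvement to $3d$ comes from the positivity of $p$, which allows it to be approximated with only $o(d^2)$ parameters.

## IV. Examples

### A. A Pauli-causal series

Take $p=\mathbb 1/2$, $q=0$, $b=X/4$ and $c=Z/4$ in Proposition 1. The hidden bits are then independent and uniform, and output $j$ is in the state
$$\tfrac12\left[\mathbb 1+\tfrac12(s_{j-1}X+s_jZ)\right].$$
This is a noisy quantum random access code [11] for two consecutive hidden bits. The series has $\langle Z\otimes X\rangle=1/4$ and $h_q\geq0.6$ bits.

The model is causal for all bases whose axes satisfy $n_xn_z=0$, since each such measurement probes at most one of the two bits. These include the first five bases listed in the proof of Theorem 2. Once the eigenbasis of $Z+X$ is also permitted, no model of this series is causal, and its Markov order changes from one to infinity.

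### B. Causality in every fixed basis

Definition 1 lets the basis change between timesteps. This freedom is essential.

**Proposition 2.** There is a memoryful qubit series with $h_q>0$, and a single model of it, that is $\{B\}$-causal for every basis $B$.

*Proof.* Let the hidden variable $\theta$ range over $\{\pm\mathbf e_x,\pm\mathbf e_y\}$. Let $\Omega$ be the quarter turn about the $z$ axis that takes $\mathbf e_x$ to $\mathbf e_y$. Put
$$W_{\theta\theta'}=\tfrac18\left[\mathbb 1+\tfrac13(\theta+\Omega\theta')\cdot\boldsymbol\sigma\right].$$
Use the model of Proposition 1 with these four hidden values and two buffers in series, so that each record is discarded after two steps. Primitivity and $h_q>0$ follow as before. The series is memoryful, since $\rho_0=\mathbb 1/2$ and $\langle Y\otimes X\rangle=1/18$.

For $n\geq2$, Eq. (5) becomes $\sum\omega_\theta\otimes W_{\theta\theta'}\otimes W_{\theta'\theta''}\otimes\phi_{\theta''}$. Let the last two outcomes $x,y$ have Bloch vectors $s\mathbf n,t\mathbf n$, with $s,t=\pm1$. Both $\theta'$ and $(\mathbf n\cdot\theta')(\mathbf n\cdot\Omega\theta')$ sum to zero over $\theta'$. Therefore
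$$\sum_{\theta'}W_{\theta\theta'}(x)W_{\theta'\theta''}(y)=\tfrac1{16}\left(1+\tfrac s3\,\mathbf n\cdot\theta\right)\left(1+\tfrac t3\,\mathbf n\cdot\Omega\theta''\right),$$
which gives Eq. (1). For $n=1$, trace out the first output and the first junk system from the case $n=2$. Since $\operatorname{Tr}W_{\theta\theta'}=1/4$, the remaining junk is uncorrelated with $\mathsf{PF}$. ∎

## V. Discussion

The purity theorem of Ref. [1] needs neither entangled measurements nor a continuum of settings. It does need more than tomography: six bases rather than three for a qubit, and asymptotically $3d$ rather than $d+1$ in general. Below these thresholds, memory, positive entropy rate and causality can always coexist.

We have not determined $k(d)$ exactly for $d\geq3$, and our asymptotically optimal repertoires are random rather than explicit. The results concern exact causality. It also remains to find the minimal memory of $\mathcal B$-causal models when $\mathcal B$ is not rigid.

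## Appendix A: Proof of Theorem 1

The following lemma extends Lemma 1 of Ref. [1], which treats one system under all sharp measurements.

**Lemma 2.** Let $\mathcal B$ be rigid, and let $\rho$ be a state of $\mathsf P_1\dots\mathsf P_n\mathsf{EF}$, with each $\mathsf P_i=\mathbb C^d$. Suppose every possible outcome string $x_1,\dots,x_n\in\mathcal B$ leaves $\mathsf{EF}$ in a product state. Then, for some $\mathcal S\subseteq\{1,\dots,n\}$,
$$\rho=\rho_{\mathsf P_{\mathcal S}\mathsf E}\otimes\rho_{\mathsf P_{\mathcal S^c}\mathsf F}.$$

*Proof.* For Hermitian $G_1,\dots,G_n$ and observables $O_{\mathsf E},O_{\mathsf F}$, put $G=\bigotimes_iG_i$ and
$$p=\langle G\rangle,\quad b=\langle G\otimes O_{\mathsf E}\rangle,\quad c=\langle G\otimes O_{\mathsf F}\rangle,\quad q=\langle G\otimes O_{\mathsf E}\otimes O_{\mathsf F}\rangle.$$
For $G\geq0$ with $p>0$, the conditional state is a product exactly when $pq=bc$ for all observables. If $G\geq0$ and $p=0$, all four quantities vanish.

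First let $n=1$. These four functionals are represented by Hermitian operators supported within the support of $p=\rho_{\mathsf P}$, and they satisfy Eq. (2). By rigidity, for each pair of observables, $b$ or $c$ is a multiple of $p$. Hence either every $b$ is, or every $c$ is.

In the second case $c=\langle O_{\mathsf F}\rangle p$, so $q-\langle O_{\mathsf F}\rangle b$ vanishes on $\mathcal B$. Informational completeness makes this operator zero, and thus $\rho=\rho_{\mathsf{PE}}\otimes\rho_{\mathsf F}$. The first case is symmetric. In both cases, every effect $G_1\geq0$ leaves $\mathsf{EF}$ in a product state.

For general $n$, condition on the effects at all sites but one, and apply the case $n=1$ to the remaining site. Doing this for each site in turn extends $pq=bc$ to all $G_1,\dots,G_n\geq0$. This set has non-empty interior, so $pq=bc$ is a polynomial identity.

The polynomial $p$ is linear in each $G_i$. Its irreducible factors are therefore multilinear in disjoint sets of sites, which partition $\{1,\dots,n\}$. Each factor divides every product $bc$, so it divides every $b$ or every $c$.

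Write $p=p'p''$, where $p'$ collects the factors dividing every $c$, and let $\mathcal S$ be the set of sites in $p'$. Then $c=p'c'$ and $b=p''b'$. Comparing degrees, $b'$ involves only the sites in $\mathcal S$, and $c'$ only those in $\mathcal S^c$. Cancelling $p$ gives $q=b'c'$ for all observables, which is the stated factorisation. ∎

*Proof of Theorem 1.* In a memoryful series there is an $L_0$ such that each output is correlated with the block of the next $L_0$ outputs. Otherwise, induction would give $\rho_{0:L}=\rho_0^{\otimes L}$ for all $L$.

Assume (a), and apply Lemma 2 to a $\mathcal B$-causal model with $L\geq L_0$. If $\mathcal S$ were non-empty, its last output would be uncorrelated with the next $L_0$ outputs. Thus $\mathcal S$ is empty, and $\rho_{\mathsf{PEF}}=\rho_{\mathsf E}\otimes\rho_{\mathsf{PF}}$. Taking marginals covers smaller $L$. This proves (b), which implies (c) by the results quoted in Sec. II.

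Again assume (a), and suppose a memoryful series has finite $\mathcal B$-Markov order $R$. Then $R\geq1$. Apply Lemma 2 to $R$ consecutive outputs, with $\mathsf E$ the preceding output and $\mathsf F$ the following $L_0$ outputs. The last output of $\mathsf{EP}_{\mathcal S}$ is uncorrelated with its $L_0$ successors, a contradiction. This proves (d).

If (a) fails, Proposition 1 refutes both (c) and (d). ∎

## Appendix B: Upper Bounds in Theorem 3

Matrix norms $\|\cdot\|$ are Frobenius norms. The norm of a polynomial is its maximum modulus on the unit sphere. We use standard facts on semialgebraic dimension, quantifier elimination and semialgebraic choice [12], and the following three results.

* **Concentration** [13, Cor. 17]. Let $f$ be a function of independent Haar unitaries, each of size at least $n$, that is $\Lambda$-Lipschitz for the $\ell^2$ sum of Frobenius metrics. Then $\Pr(|f-\mathbb Ef|\geq t)\leq2e^{-nt^2/12\Lambda^2}$.
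* **Anticoncentration** [14]. A non-zero polynomial $f$ of degree at most 8 in independent Gaussians satisfies $\Pr(|f|\leq t\,\mathbb E|f|)\leq Ct^{1/8}$, with $C$ absolute.
* **Components** [15]. A subset of $\mathbb R^v$ defined by a Boolean combination of sign conditions on $s$ polynomials of degree at most $g$ has at most $5^s(2g)^v$ connected components.

### 1. Counting parameters

Let $\mathcal D_M$ be the set of polynomials $a_1a_2-a_3a_4$, with the $a_i$ Hermitian forms on $\mathbb C^M$. Let $Z(\Delta)\subseteq U(M)$ consist of the unitaries on all of whose columns $\Delta$ vanishes.

**Lemma 3.** If $M\geq2$ and $0\neq\Delta\in\mathcal D_M$, then $\dim Z(\Delta)\leq M^2-M+1$.

*Proof.* The first column $x$ lies in the zero set of $\Delta$ on the unit sphere, which has dimension at most $2M-2$. This settles $M=2$. For $M\geq3$ we use induction. The columns $x$ for which $\Delta$ is non-zero on $x^\perp$ contribute dimension at most
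$$2M-2+(M-1)^2-(M-1)+1=M^2-M+1.$$

Suppose instead that $\Delta$ vanishes on $x^\perp$. If both products vanish there, so does some non-zero $a_i$. Otherwise, by Lemma 1 and up to exchanging $a_3$ and $a_4$, both $a_3-\lambda a_1$ and $a_2-\lambda a_4$ vanish there for some $\lambda$. These are not both zero, because $\Delta\neq0$. Thus a non-zero form $a$, drawn from finitely many one-parameter families, vanishes on $x^\perp$.

Such a form equals $|x\rangle\langle v|+|v\rangle\langle x|$ for some $v$. If it has rank one, it determines $x$ up to phase. If it has rank two, $x$ lies in its range and is orthogonal to a line in that range on which $a$ vanishes. These lines form at most a circle. Allowing for the phase and for $\lambda$, the exceptional $x$ form a set of dimension at most 3. They contribute at most $3+(M-1)^2\leq M^2-M+1$. ∎

Witnesses can be normalised so that $\operatorname{Tr}p=1$ and $b,c$ are traceless of unit norm. This leaves $4d^2-5$ parameters. By Lemmas 1 and 3, the non-rigid $k$-tuples have codimension at least $k(d-1)-(4d^2-5)$ in $U(d)^k$. This is positive for $k=4d+4$, so $k(d)\leq4d+4$.

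To prove the limit, we build each basis from bases of many small subspaces. We first choose the subspaces so that most of them detect any given witness. We then rotate each one independently.

### 2. Choosing the subspaces

Fix $m\geq2$, and put $M=2m$ and $\ell=\lfloor d/M\rfloor$. Split $\mathbb C^d$ orthogonally into $H_1,\dots,H_m$, with projectors $\Pi_i$ and dimensions $d_i\in\{\lfloor d/m\rfloor,\lceil d/m\rceil\}$.

A *scaffold* is a choice of orthonormal basis $u_{i,1},u_{i,2},\dots$ for each $H_i$. For $l\leq\ell$, its $l$th *cell* $\tau$ is the span of the $M$ vectors $u_{i,2l-1},u_{i,2l}$, with $1\leq i\leq m$. Let $\iota_\tau$ be the $d\times M$ matrix with these columns, and put
$$a^\tau=\frac dm\,\iota_\tau^\dagger a\,\iota_\tau .$$
A collection of $k$ scaffolds has $T=k\ell$ cells.

A *block* at position $(i,j)$ is an operator $e=\Pi_ie\Pi_j$, required to be Hermitian if $i=j$. For $i\neq j$ put $e^\circ=e$, and for $i=j$ put $e^\circ=e-(\operatorname{Tr}e)\Pi_i/d_i$. Define
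$$\|e\|_*^2=(\operatorname{Tr}e)^2+\|e^\circ\|^2\geq\|e\|^2.$$
For Hermitian $a$ with blocks $a_\alpha$, put $\|a\|_*^2=\sum_\alpha\|a_\alpha\|_*^2$. These norms come from real inner products.

**Lemma 4.** Let $0<\gamma<1$. For every sufficiently large $m$ there is an $R$ such that, for all sufficiently large $d$ and all $k\geq3d$, some $k$ scaffolds satisfy the following.

(i) For every Hermitian $a$, $T^{-1}\sum_\tau\|a^\tau\|\leq R\|a\|_*$.

(ii) For every two-dimensional real space $\mathcal V$ of Hermitian operators, all but $\gamma T$ cells satisfy $\|a^\tau\|\geq\|a\|_*/R$ for all $a\in\mathcal V$.

*Proof.* Choose all $mk$ bases independently from the Haar measure. For a quadruple of matrices, define the 1-Lipschitz function
$$\chi(A_1,\dots,A_4)=\min_\vartheta\|\cos\vartheta\,(A_1,A_2)+\sin\vartheta\,(A_3,A_4)\|.$$

*One cell.* For a block $e$, the matrix $e^\tau$ has at most four non-zero entries. Before scaling by $d/m$, each has second moment at most $\|e\|_*^2/(d_id_j-1)$. Thus $\mathbb E\|e^\tau\|\leq3\|e\|_*$ for large $d$.

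Let $(e_1,e_2)$ and $(e_3,e_4)$ be pairs of blocks at the same two positions, orthonormal as pairs for $\|\cdot\|_*$. We claim that, for some $\zeta\in(0,1)$ depending only on $\gamma$, and all large $d$,
$$\Pr\big[\chi(e_1^\tau,\dots,e_4^\tau)\leq2\zeta\big]\leq\gamma/2.\tag{6}$$

Generate the two vectors of the cell in $H_i$ by Gram–Schmidt from independent standard complex Gaussians $g_i,g_i'$. Put $\hat e(g)=\operatorname{Tr}e+\langle g_i|e^\circ|g_j\rangle$, so that $\mathbb E|\hat e(g)|^2=\|e\|_*^2$.

As $d\to\infty$, the quantities $m|g_i|^2/d$ and $m|g_i'|^2/d$ tend to 1 in probability, and $\langle g_i|g_i'\rangle/|g_i|^2$ tends to 0. For $\|e\|_*\leq1$, every matrix element of $e^\circ$ between these Gaussians has second moment at most 1. Hence two entries of $e^\tau$ differ from $\hat e(g)$ and $\hat e(g')$ by errors that tend to zero in probability, uniformly in $e$.

Regard $y=(\hat e_1,\hat e_2)$ and $z=(\hat e_3,\hat e_4)$ as real vectors. They satisfy $\mathbb E|y|^2=\mathbb E|z|^2=1$ and $\mathbb E\,y\cdot z=0$. The Gram matrix of $(y(g),y(g'))$ and $(z(g),z(g'))$ has mean trace 4. Its determinant is a polynomial of degree at most 8. Being a sum of squared minors, it is at least
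$$|y(g)\otimes z(g')-z(g)\otimes y(g')|^2,$$
which has mean 2.

The least eigenvalue of the Gram matrix is at least its determinant divided by its trace. By anticoncentration and Markov's inequality, it exceeds $9\zeta^2$ with probability at least $1-\gamma/4$, for a suitable $\zeta(\gamma)$. Discarding matrix entries can only decrease $\chi$, so Eq. (6) follows.

*All blocks at once.* Let $\varphi$ be 1-Lipschitz, let $e_1,\dots,e_4$ be blocks with $\|\cdot\|_*\leq1$, and put
$$A_\varphi=T^{-1}\sum_\tau\varphi(e_1^\tau,\dots,e_4^\tau).$$
Suppose the bases $U_i$ of one scaffold change to $U_i'$. Since $\sum_l|eu_{j,l}|^2=\|e\|^2$, Cauchy–Schwarz bounds the total change of $e^\tau$ over its cells by
$$2(d/m)\,\|e\|\,\big(\|U_i-U_i'\|+\|U_j-U_j'\|\big).$$
For large $d$ we have $d/m\leq3\ell$, so $A_\varphi$ is $48k^{-1/2}$-Lipschitz. By concentration, it deviates from its mean by $t$ with probability at most $2\exp[-c_0t^2m(d/m)^2]$, where $c_0>0$ is absolute.

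Put $t=\gamma\zeta/66$. At each position, the unit ball of blocks has a $t$-net with at most $(3/t)^{3(d/m)^2}$ points. Take $m$ so large that $c_0t^2m>12\ln(3/t)+1$. For large $d$, a union bound gives scaffolds for which all deviations on the nets are at most $t$, for both
$$\varphi_1=\|A_1\|\qquad\text{and}\qquad\varphi_2=\min\{\zeta,\max\{0,2\zeta-\chi\}\}.$$

Let $s$ be the supremum of $A_{\varphi_1}$ over the unit balls. The triangle inequality gives $s\leq3+t+ts$, so $s\leq5$. Summing over the $m^2$ positions gives (i) for any $R\geq5m$.

Moving four blocks to the nets now changes $A_{\varphi_2}$ by at most $20t$, and its mean by at most $12t$. For every quadruple as in Eq. (6), therefore,
$$A_{\varphi_2}\leq\gamma\zeta/2+33t=\gamma\zeta.$$
Thus $\chi\geq\zeta$ on all but $\gamma T$ cells.

*Reduction to two positions.* Take a $\|\cdot\|_*$-orthonormal basis of $\mathcal V$, and let $\Gamma_\alpha$ be the Gram matrix of its blocks at position $\alpha$. These $m^2$ matrices sum to the identity. By Cauchy–Binet, some $\alpha\neq\beta$ have $\det(\Gamma_\alpha+\Gamma_\beta)\geq m^{-4}$. As $\Gamma_\alpha+\Gamma_\beta\leq\mathbb 1$,
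$$\|a_\alpha\|_*^2+\|a_\beta\|_*^2\geq m^{-4}\|a\|_*^2\qquad\forall a\in\mathcal V.$$
Apply the preceding step to a basis of $\mathcal V$ that is orthonormal for the left-hand side. This gives (ii) for any $R\geq m^2/\zeta$. ∎

### 3. Approximate zeros

**Lemma 5.** For each $M\geq2$ there is a semialgebraic family of sets $Y(\Delta,\eta,\epsilon)\subseteq U(M)$, each of dimension at most $M^2-M+1$, with the following property. For every $\eta>0$ there is an $\epsilon>0$ such that, whenever $0\neq\Delta\in\mathcal D_M$ and $|\Delta|\leq\epsilon\|\Delta\|$ on the columns of $U$, the unitary $U$ is within $\eta$ of $Y(\Delta,\eta,\epsilon)$.

*Proof.* Consider the expressions $a_1a_2-a_3a_4$ as symmetric 2-tensors over the space of Hermitian operators. They form the closed cone of tensors with at most two positive and two negative eigenvalues. By Lemma 1, no non-zero tensor in this cone gives the zero polynomial. Its linear image $\mathcal D_M$ is therefore closed, and the unit sphere $\mathcal K$ of $\mathcal D_M$ is compact.

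Fix $\eta$. For each $\Delta'\in\mathcal K$, compactness of $U(M)$ gives an $\epsilon'>0$ such that every unitary with $|\Delta'|\leq2\epsilon'$ on its columns is within $\eta$ of $Z(\Delta')$. Cover $\mathcal K$ by finitely many balls with such centres $\Delta'$ and radii $\epsilon'$, and let $\epsilon$ be the least radius. Then each $\Delta\in\mathcal K$ has a $\Delta'\in\mathcal K$ such that every unitary with $|\Delta|\leq\epsilon$ on its columns is within $\eta$ of $Z(\Delta')$.

This relation between $\Delta,\eta,\epsilon$ and $\Delta'$ is semialgebraic. Choose $\Delta'$ as a semialgebraic function of $(\Delta/\|\Delta\|,\eta,\epsilon)$ wherever one exists, and put $Y=Z(\Delta')$. Elsewhere let $Y$ be empty. Lemma 3 bounds the dimension. ∎

The next lemma is Vitushkin's covering argument [16]. We include it to make the dependence on the ambient dimension explicit.

**Lemma 6.** Let $\mathcal Z\subseteq[-1,1]^n$ be semialgebraic of dimension at most $D$. Suppose that $\mathcal Z$, and each section obtained by fixing some coordinates, has at most $B$ connected components. For $0<\eta\leq1$, the set $\mathcal Z$ is covered by at most $7^nB\eta^{-D}$ cubes of side $\eta$.

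*Proof.* Translate a cubic grid generically, so that $\mathcal Z$ misses all grid planes of codimension greater than $D$. In each closed cube meeting $\mathcal Z$, choose a minimal face that meets $\mathcal Z$, possibly the cube itself. The boundary of this face misses $\mathcal Z$. Its relative interior therefore contains a whole component of the section of $\mathcal Z$ by the plane of the face.

At most $\binom nj(3/\eta)^j$ grid planes of codimension $j$ meet $[-1,1]^n$. Each holds at most $B$ chosen faces of that codimension, and each such face belongs to $2^j$ cubes. Sum over $j\leq D$. ∎

### 4. Proof of the limit

Fix $0<\delta\leq1$, and let $k=\lceil(3+\delta)d\rceil$. Choose $\gamma$, and then $m$ large enough for Lemma 4, such that
$$(1-4\gamma)(1-1/M)(3+\delta)>3+\delta/2.\tag{7}$$
We will choose $\eta\le1$ independently of $d$, take $\epsilon$ from Lemma 5, and finally let $d$ be large.

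Fix scaffolds as in Lemma 4, and draw independent Haar unitaries $U_\tau\in U(M)$, one for each cell. Within each scaffold, the columns of the matrices $\iota_\tau U_\tau$ are orthonormal. Complete them to a basis in any way. We show that the resulting $k$ bases are rigid with positive probability.

*Approximating the positive operator.* Suppose there is a witness. Normalise it so that $p,b,c$ are unit vectors for $\|\cdot\|_*$, with $b$ and $c$ orthogonal to $p$. Then $\operatorname{Tr}p\leq\sqrt m$.

Let $r=\lceil\sqrt d\rceil$, and write $p=GG^\dagger+p_1$, where $G$ is $d\times r$ and $GG^\dagger$ carries the $r$ largest eigenvalues. Positivity gives $\|p_1\|^2\leq(\operatorname{Tr}p)^2/r\leq m/r$. Put
$$\tilde p=GG^\dagger+\sum_i\lambda_i\Pi_i,\qquad\lambda_i=\operatorname{Tr}(\Pi_ip_1)/d_i.$$
The diagonal blocks of $p-\tilde p$ are traceless, so $\|p-\tilde p\|_*\leq\|p_1\|\leq\sqrt{m/r}$.

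The tuple $w=(G,\lambda,q,b,c)$ has
$$\nu=3d^2+2dr+m=(3+o(1))d^2$$
real parameters. Define $\Delta_\tau(w)=\tilde p^\tau q^\tau-b^\tau c^\tau\in\mathcal D_M$. Its coefficients have degree at most 3 in $w$.

*Good cells.* Call a cell *good* if it satisfies Lemma 4(ii) for both $\operatorname{span}(p,b)$ and $\operatorname{span}(p,c)$, and also
$$\|p^\tau\|+\|b^\tau\|+\|c^\tau\|\leq3R/\gamma,\qquad\|p^\tau-\tilde p^\tau\|\leq(R/\gamma)\sqrt{m/r}.$$
By Lemma 4 and Markov's inequality, at least $N=\lceil(1-4\gamma)T\rceil$ cells are good.

On a good cell,
$$\|p^\tau q^\tau-b^\tau c^\tau\|\geq\kappa\max\{1,\|q^\tau\|\},\tag{8}$$
where $\kappa>0$ depends only on $m,R,\gamma$. To see this, divide by the maximum. The polynomial becomes $p^\tau Q-s\,b^\tau c^\tau$, with $s\geq0$ and $\max\{s,\|Q\|\}=1$. These data lie in a fixed compact set on which $(p^\tau,b^\tau)$ and $(p^\tau,c^\tau)$ are linearly independent pairs. The polynomial is never zero on this set: for $s>0$ by Lemma 1, and for $s=0$ because $Q\neq0$.

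The polynomial in Eq. (8) vanishes on the columns of $U_\tau$. It differs from $\Delta_\tau(w)$ by at most $(R/\gamma)\sqrt{m/r}\,\|q^\tau\|$ in norm. For large $d$, it follows that $\Delta_\tau(w)\neq0$, and that $|\Delta_\tau(w)|\leq\epsilon\|\Delta_\tau(w)\|$ on those columns.

For a set $I$ of $N$ cells, define
$$\mathcal Z_I=\big\{(V_\tau)_{\tau\in I}:\ \exists w\in\mathbb R^\nu\ \ \forall\tau\in I,\ \ V_\tau\in Y(\Delta_\tau(w),\eta,\epsilon)\big\}.$$
By Lemma 5, the existence of a witness implies that, for some $I$, there is a point of $\mathcal Z_I$ with $\|U_\tau-V_\tau\|\leq\eta$ for all $\tau\in I$.

*The probability of a witness.* The set $\mathcal Z_I$ does not depend on the $U_\tau$. It lies in $[-1,1]^{2M^2N}$ and has dimension at most
$$D=\nu+N(M^2-M+1).$$
The whole family $Y$ has one quantifier-free description, depending only on $M$, in which $\eta$ and $\epsilon$ are variables. Hence $\mathcal Z_I$ and its coordinate sections are projections of sets defined by $O(d^2)$ polynomials of bounded degree in $O(d^2)$ variables. By the component bound, they have at most $C_1^{d^2}$ components. Here and below, the constants $C_i$ depend only on $m$, and in particular not on $\eta$ or $\epsilon$.

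Lemma 6 covers $\mathcal Z_I$ by $C_2^{d^2}\eta^{-D}$ cubes of side $\eta$. For a given cube, the event above confines each $U_\tau$, $\tau\in I$, to a fixed ball of radius $2M\eta$. This has probability at most $(C_3\eta^{M^2})^N$. There are at most $2^T$ choices of $I$. The probability that a witness exists is therefore at most
$$C_4^{d^2}\,\eta^{NM^2-D}=C_4^{d^2}\,\eta^{N(M-1)-\nu}.$$

By Eq. (7), $N(M-1)-\nu\geq\delta d^2/3$ for large $d$. Choose $\eta$ so that $C_4\eta^{\delta/3}\leq1/2$. The bases are then rigid with probability at least $1-2^{-d^2}$.

Thus $k(d)\leq\lceil(3+\delta)d\rceil$ for all large $d$. Together with the lower bound, this completes the proof of Theorem 3. ∎

## References

[1] T. J. Elliott, *Causal memory and structural complexity of correlated quantum sequences*, arXiv:2610.06519 (2026).

[2] C. R. Shalizi and J. P. Crutchfield, *Computational mechanics: Pattern and prediction, structure and simplicity*, J. Stat. Phys. **104**, 817 (2001).

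[3] P. Taranto, F. A. Pollock, S. Milz, M. Tomamichel, and K. Modi, *Quantum Markov order*, Phys. Rev. Lett. **122**, 140401 (2019).

[4] P. Taranto, S. Milz, F. A. Pollock, and K. Modi, *Structure of quantum stochastic processes with finite Markov order*, Phys. Rev. A **99**, 042108 (2019).

[5] H. Wang, *Quantum time series theory: Stationary processes, memory spectra, and measurement records*, arXiv:2611.23809 (2026).

[6] G. D. Berk, J. Thompson, and M. Gu, *Isolating cause in a quantum world*, arXiv:2611.40329 (2026).

[7] T. Heinosaari, L. Mazzarella, and M. M. Wolf, *Quantum tomography under prior information*, Commun. Math. Phys. **318**, 355 (2013).

[8] C. Carmeli, T. Heinosaari, J. Schultz, and A. Toigo, *How many orthonormal bases are needed to distinguish all pure quantum states?*, Eur. Phys. J. D **69**, 179 (2015).

[9] H. Hopf, *Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume*, Vierteljschr. Naturforsch. Ges. Zürich **85**, 165 (1940).

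[10] D. M. Davis, *A strong non-immersion theorem for real projective spaces*, Ann. Math. **120**, 517 (1984).

[11] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani, *Dense quantum coding and quantum finite automata*, J. ACM **49**, 496 (2002).

[12] L. van den Dries, *Tame Topology and O-minimal Structures* (Cambridge University Press, 1998).

[13] E. S. Meckes and M. W. Meckes, *Spectral measures of powers of random matrices*, Electron. Commun. Probab. **18** (2013), arXiv:1210.2681.

[14] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. **8**, 233 (2001).

[15] S. Basu, R. Pollack, and M.-F. Roy, *On the Betti numbers of sign conditions*, Proc. Amer. Math. Soc. **133**, 965 (2005).

[16] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834 (Springer, 2004).
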